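\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,enumerate}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\t}{\top}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\f}{\bm{f}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\D}{\bm{D}}
\newcommand{\J}{\bm{J}}
\newcommand{\V}{\bm{V}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sat}{sat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Threshold Saturation at Fixed Coupling Degree for\\ Vector Recursions with Gain below the Ramanujan Bound}
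\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial coupling raises the threshold of an admissible vector recursion to the threshold of its potential function. The theorem of Yedla, Jian, Nguyen, and Pfister guarantees convergence to zero when each system is coupled to $w$ consecutive neighbors and $w$ is of order $1/\Delta E$, where $\Delta E>0$ is the energy gap. The required number of neighbors therefore diverges as the gap closes.

We show that it need not depend on the gap at all, if the neighbors may be non-consecutive and may vary periodically along the chain. Let the gain $\kappa$ be the product of the Lipschitz constants of the two update maps. If $w\ge3$, $\kappa<w^2/(4(w-1))$, and $\Delta E>0$, then there is a coupling with $w$ neighbors per system, spread over $O(1/\Delta E)$ positions, whose only fixed point is zero. The constant $w^2/(4(w-1))$ is best possible. For every larger bound on the gain, there is a smooth admissible system whose potential threshold cannot be approached by periodic doubly stochastic couplings with $w$ neighbors, whatever their weights, period, and span. The positive result follows from a spectral condition on the coupling matrix that contains the original theorem as a special case.
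\end{abstract}

\section{Introduction}

Spatially-coupled (SC) codes originate in the convolutional low-density parity-check (LDPC) codes of~\cite{FZ99}. Kudekar, Richardson, and Urbanke proved that coupling lifts the belief-propagation threshold of a regular ensemble on the binary erasure channel (BEC) to its maximum-a-posteriori threshold~\cite{KRU11}. They called this effect \emph{threshold saturation}.

Yedla, Jian, Nguyen, and Pfister found a short proof based on potential functions and extended it to vector recursions~\cite{YJNP12}. Their main theorem concerns a $d$-dimensional system $(\f,\g)$ below its potential threshold, coupled by a uniform window of $w$ consecutive positions. It states that zero is the only fixed point if
\begin{equation}\label{eq:old}
w>\frac{dK_{\f,\g}}{2\Delta E(\epsilon)},
\end{equation}
where $K_{\f,\g}$ bounds a Hessian and $\Delta E(\epsilon)$ is the energy gap.

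The theory now covers general symmetric channels~\cite{KYMP14}, nonbinary codes~\cite{LH26}, scalar systems with an error floor~\cite{YJNP14}, traveling waves~\cite{KRU15}, and multidimensional coupling with a bounded seed~\cite{Kasai26}. For smooth scalar maps, the dependence on the gap can be improved~\cite{KRU15}, and a logarithmic dependence has been suggested for analytic maps~\cite[Rem.~8]{YJNP14}. In all of these works, the number of neighbors tends to infinity as the gap closes. Changing the weights does not help the standard proof, because its bound is governed by the largest weight~\cite[Rem.~3]{YJNP14}. Non-uniform and multi-type couplings have been optimized numerically~\cite{SAJ17}, and sparse coupling patterns have been used to remove short cycles~\cite{YHCD21}.

This paper determines how many neighbors are needed, in the worst case over systems of a given gain $\kappa$. Theorem~\ref{thm:main} extends~\eqref{eq:old} to every periodic doubly stochastic coupling that, when wrapped around a ring, has second singular value $\lambda$ with $\kappa\lambda^2<1$. The uniform window is the case $\lambda=0$. Theorem~\ref{thm:degree} deduces that a fixed number $w\ge3$ of neighbors suffices for every positive gap, provided that
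\begin{equation}\label{eq:kw}
\kappa<\kappa_w\triangleq\frac{w^2}{4(w-1)}.
\end{equation}
Theorem~\ref{thm:converse} shows that $\kappa_w$ cannot be replaced by a larger number. It also shows that no fixed degree works for all systems of a given gain $\kappa>1$ if the coupling is time-invariant.

The quantity that stays bounded is the number of neighbors. The distance over which they are spread is still of order $1/\Delta E$, as in~\eqref{eq:old}. All results concern the density-evolution (DE) recursions.

\section{Admissible Systems and Their Gain}

\subsection{Notation}

States are row vectors in $\Xc=[0,1]^d$, and $\preceq$ is the entrywise order. A matrix in $\Xc^M$ has $M$ rows from $\Xc$, its $a$-th row is $[\X]_a$, and maps on $\Xc$ act on it row by row. For a positive diagonal matrix $\D$, we put
\[
|\x|\triangleq(\x\D\x^\t)^{1/2},\qquad \sigma\triangleq\sum_{k}\sqrt{D_{kk}} .
\]
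Gradients and Jacobians are marked by a prime, and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Single-System Potential}

The first two definitions are those of~\cite{YJNP12}.

\begin{definition}\label{def:adm}
Let $\f:\Xc\times[0,1]\to\Xc$ and $\g:\Xc\to\Xc$ satisfy $F'(\x;\epsilon)=\f(\x;\epsilon)\D$ and $G'(\x)=\g(\x)\D$, where $F(\bm0;\epsilon)=G(\bm0)=0$. The pair $(\f,\g)$ is a \emph{vector admissible system} if
\begin{enumerate}[i)]
\item both maps are $C^2$ and non-decreasing in $\x$,
\item $\f(\x;\epsilon)$ increases strictly with $\epsilon$ when $\x\ne\bm0$,
\item $\f(\bm0;\epsilon)=\f(\x;0)=\g(\bm0)=\bm0$.
\end{enumerate}
\end{definition}

\begin{definition}
The \emph{potential} is $U(\x;\epsilon)\triangleq\g(\x)\D\x^\t-G(\x)-F(\g(\x);\epsilon)$. Let $\mathcal F(\epsilon)$ be the set of nonzero solutions of $\x=\f(\g(\x);\epsilon)$. The \emph{energy gap} and the \emph{potential threshold} are
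\[
\Delta E(\epsilon)\triangleq\inf_{\x\in\mathcal F(\epsilon)}U(\x;\epsilon),\qquad
\epsilon^*\triangleq\sup\{\epsilon\mid\Delta E(\epsilon)\ge0\},
\]
with $\inf\emptyset=\infty$.
\end{definition}

Condition~\eqref{eq:old} presupposes that $\Delta E(\epsilon)>0$. We state this hypothesis explicitly wherever it is used.

\begin{definition}
Let $L_f$ and $L_g$ be the Lipschitz constants of $\f(\cdot;\epsilon)$ and $\g$ for the norm $|\cdot|$. The \emph{gain} is $\kappa=\kappa(\epsilon)\triangleq L_fL_g$. We also write $\Gamma\triangleq(2+L_f)(1+L_g)$.
\end{definition}

\begin{remark}\label{rem:gain}
The matrix $\D\f'$ is a Hessian, so $\f'$ is self-adjoint for the inner product defined by $\D$. Hence $L_f$ is the maximum over $\Xc$ of the spectral radius of $\f'$. It is at most the largest row sum $f'_m\triangleq\max_{\Xc}\|\f'\|_\infty$. Likewise, $L_g\le g'_m\triangleq\max_{\Xc}\|\g'\|_\infty$.
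\end{remark}

\begin{lemma}\label{lem:tangent}
If $\x\preceq\z$, then $G(\z)-G(\x)\ge\g(\x)\D(\z-\x)^\t$. The same holds for $F(\cdot;\epsilon)$ and $\f(\cdot;\epsilon)$.
\end{lemma}
\begin{IEEEproof}
Integrate $G'$ along the segment from $\x$ to $\z$, on which $\g\succeq\g(\x)$.
\end{IEEEproof}

\section{Coupled Systems and a Spectral Condition}\label{sec:coupled}

We now place several copies of the system at each position and allow a general pattern of connections. A nonzero fixed point produces a monotone profile, and the energy gap is bounded by a quadratic expression in the increments of that profile. The spectral condition forces these increments to be spread out, which makes the expression small.

\begin{definition}\label{def:coupling}
A \emph{coupling} of \emph{period} $M$ and \emph{span} $m$ is a list $\A_0,\dots,\A_{m-1}$ of non-negative $M\times M$ matrices whose sum $\bar\A$ is doubly stochastic. It is \emph{time-invariant} if $M=1$. The coupled recursion acts on states $\X_i\in\Xc^M$, $i\in\mathbb Z$, by
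\begin{equation}\label{eq:rec}
\Y_i^{(\ell)}=\sum_{k=0}^{m-1}\A_k\,\g(\X_{i+k}^{(\ell)}),\qquad
\X_i^{(\ell+1)}=\sum_{k=0}^{m-1}t_{i-k}\,\A_k^\t\f(\Y_{i-k}^{(\ell)};\epsilon),
\end{equation}
where $t_i=1$ for $|i|\le L$ and $t_i=0$ otherwise. The coupling \emph{decodes at $\epsilon$} if, for every $L$, the only fixed point of~\eqref{eq:rec} is zero.
\end{definition}

If the coupling decodes, then monotonicity shows that~\eqref{eq:rec} converges to zero from every initial state. Stacking $\X_{-L},\dots,\X_{L+m-1}$ turns~\eqref{eq:rec} into the matrix recursion
\begin{equation}\label{eq:matrix}
\X^{(\ell+1)}=\A^\t\f(\A\g(\X^{(\ell)});\epsilon)
\end{equation}
of~\cite{YJNP12}, with a band matrix $\A$ whose pattern repeats every $M$ rows.

\begin{definition}
The \emph{wrapped matrix} $\B$ is the $Mm\times Mm$ block-circulant matrix whose $(r,s)$ block is $\A_{(s-r)\bmod m}$. The \emph{degree} of the coupling is the largest number of nonzero entries in a row or column of $\B$. Let $\J$ be the matrix with all entries $1/(Mm)$, and let $\lambda$ be the spectral norm of $\B-\J$.
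\end{definition}

The degree is the largest number of neighbors of a system in~\eqref{eq:rec}. Since $\B$ is doubly stochastic, $\lambda\le1$. The coupling of~\cite{YJNP12} has $M=1$, $m=w$, and $\A_k=1/w$, so it has degree $w$ and $\lambda=0$. Passing from $\B$ to $\A$ is the familiar unwrapping of a quasi-cyclic matrix into a convolutional one~\cite{Tanner04}.

\begin{definition}[cf.~\cite{KRU11,YJNP12}]
The \emph{tapered one-sided system} is~\eqref{eq:rec} with
\[
t_i=\min\{1,\max\{0,(i+L+m)/m\}\}.
\]
\end{definition}

\begin{lemma}\label{lem:front}
Suppose that $\kappa\lambda^2<1$ and that the system of Def.~\ref{def:coupling} has a nonzero fixed point. Then the tapered system has a fixed point $(\X_i)$ that is non-decreasing in $i$ and vanishes for $i\le-L-m$. As $i\to\infty$, all rows of $\X_i$ converge to the same $\x\in\mathcal F(\epsilon)$.
\end{lemma}
\begin{IEEEproof}
Iterate the tapered system from the all-ones state. The iterates decrease to a fixed point. They are non-decreasing in $i$ because $t_i$ is. They dominate the given fixed point because the tapered $t_i$ dominate the original ones. The limit vanishes for $i\le-L-m$, where $t_i=0$. Thus $\X_\infty=\lim_{i\to\infty}\X_i$ is nonzero and satisfies $\X_\infty=\bar\A^\t\f(\bar\A\g(\X_\infty);\epsilon)$.

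For $\X\in\Xc^M$, let $s(\X)\triangleq\min_{\z\in\Xc}(\sum_a|[\X]_a-\z|^2)^{1/2}$. The minimum is attained at the mean row. Applying $\g$ or $\f$ multiplies $s$ by at most $L_g$ or $L_f$. On vectors with $m$ equal blocks, $\B$ acts as $\bar\A$. Therefore $\bar\A$ and $\bar\A^\t$ each multiply $s$ by at most $\lambda$. This gives $s(\X_\infty)\le\kappa\lambda^2s(\X_\infty)$, so all rows of $\X_\infty$ are equal. Their common value lies in $\mathcal F(\epsilon)$.
\end{IEEEproof}

In the next two lemmas, $(\X_i)$ and $\x$ are those of Lem.~\ref{lem:front}. Put $\Z_i=\g(\X_i)$ and $\V_i=t_i\f(\Y_i;\epsilon)$, so that
\begin{equation}\label{eq:linear}
\Y_i=\sum_k\A_k\Z_{i+k},\qquad \X_i=\sum_k\A_k^\t\V_{i-k}.
\end{equation}
All four sequences are non-decreasing and vanish far to the left. The rows of $\X_i,\V_i$ tend to $\x$, and those of $\Y_i,\Z_i$ tend to $\g(\x)$. We write $\delta\X_i\triangleq\X_i-\X_{i-1}$ and $\langle\bm P,\bm Q\rangle\triangleq\frac1M\Tr(\bm P\D\bm Q^\t)$.

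The first lemma is a discrete form of the spatial integration used in~\cite{KRU15} and~\cite[Lem.~3.1]{Kasai26}. It takes the place of the Taylor expansion in~\cite{YJNP12}.

\begin{lemma}\label{lem:energy}
One has $U(\x;\epsilon)\le\sum_i\langle\delta\V_i,\delta\Y_i\rangle$.
\end{lemma}
\begin{IEEEproof}
Every series below has non-negative terms. Telescoping $G$ along each row and using Lem.~\ref{lem:tangent} and~\eqref{eq:linear} gives
\[
G(\x)\ge\sum_j\langle\Z_{j-1},\delta\X_j\rangle
=\sum_i\sum_k\langle\A_k\Z_{i+k-1},\delta\V_i\rangle
=\sum_i\langle\Y_{i-1},\delta\V_i\rangle .
\]
In the same way, since $t_{i-1}\le1$,
\[
F(\g(\x);\epsilon)\ge\sum_i\langle\f(\Y_{i-1};\epsilon),\delta\Y_i\rangle\ge\sum_i\langle\V_{i-1},\delta\Y_i\rangle .
\]
Telescoping $\langle\Y_i,\V_i\rangle$ gives
\[
\g(\x)\D\x^\t=\sum_i\big(\langle\Y_{i-1},\delta\V_i\rangle+\langle\V_{i-1},\delta\Y_i\rangle+\langle\delta\V_i,\delta\Y_i\rangle\big).
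\]
Subtract the two inequalities from this identity.
\end{IEEEproof}

\begin{lemma}\label{lem:fold}
One has
\[
\sum_i\langle\delta\V_i,\delta\Y_i\rangle\le\frac1m\left[\g(\x)\D\x^\t+\lambda\Big(\frac{\Gamma\sigma}{1-\kappa\lambda^2}\Big)^2\right].
\]
\end{lemma}
\begin{IEEEproof}
We fold the increments modulo $m$. Define column vectors $\bm p,\bm q$, indexed by a residue $r$ and a row $a$, by
\[
p_{r,a}\triangleq\sum_{i\equiv r}\big|[\delta\Z_i]_a\big|,\qquad q_{r,a}\triangleq\sum_{i\equiv r}\big|[\delta\V_i]_a\big| .
\]
Each entry of $\Z_i$ or $\V_i$ increases by at most one in total, and $|\z|\le\sum_k\sqrt{D_{kk}}\,z_k$ for $\z\succeq\bm0$. So the mean entries of $\bm p$ and $\bm q$ are at most $\sigma/m$.

Next,
\[
\delta\V_i=t_i\big(\f(\Y_i;\epsilon)-\f(\Y_{i-1};\epsilon)\big)+(t_i-t_{i-1})\f(\Y_{i-1};\epsilon).
\]
The difference $t_i-t_{i-1}$ equals $1/m$ for one $i$ in each residue class and is zero otherwise. With~\eqref{eq:linear} and the triangle inequality, this yields
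\[
\bm q\preceq L_f\B\bm p+\frac\sigma m\bm1,\qquad \bm p\preceq L_g\B^\t\bm q .
\]
Let $\|\cdot\|$ denote the root mean square of the $Mm$ entries. Splitting $\B=\J+(\B-\J)$, we obtain
\[
\|\bm q\|\le(1+L_f)\frac\sigma m+\lambda L_f\|\bm p\|,\qquad
\|\bm p\|\le L_g\frac\sigma m+\lambda L_g\|\bm q\| .
\]
Substitute each inequality into the other. Both $1+L_f+\lambda L_fL_g$ and $L_g(1+\lambda+\lambda L_f)$ are at most $\Gamma$, so
\begin{equation}\label{eq:pq}
\|\bm p\|,\ \|\bm q\|\le\frac{\Gamma\sigma}{m(1-\kappa\lambda^2)} .
\end{equation}

Finally, let $\widetilde\Z$ and $\widetilde\V$ be the $Mm\times d$ matrices whose $r$-th blocks are $\sum_{i\equiv r}\delta\Z_i$ and $\sum_{i\equiv r}\delta\V_i$. The norms of their rows are bounded by the entries of $\bm p$ and $\bm q$. By~\eqref{eq:linear}, the corresponding matrix for $\delta\Y$ is $\B\widetilde\Z$. Folding only adds non-negative cross terms, and hence
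\[
\sum_i\langle\delta\V_i,\delta\Y_i\rangle\le\frac1M\Tr\big(\widetilde\V\D(\J\widetilde\Z)^\t\big)+\frac1M\Tr\big(\widetilde\V\D((\B-\J)\widetilde\Z)^\t\big).
\]
Every row of $\J\widetilde\Z$ equals $\g(\x)/m$, and the rows of $\widetilde\V$ sum to $M\x$. So the first term is $\g(\x)\D\x^\t/m$. By the Cauchy--Schwarz inequality, the second is at most $\lambda m\|\bm p\|\|\bm q\|$. Now apply~\eqref{eq:pq}.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $(\f,\g)$ be a vector admissible system with $\Delta E(\epsilon)>0$. A coupling decodes at $\epsilon$ if $\kappa\lambda^2<1$ and
\begin{equation}\label{eq:main}
m>\frac1{\Delta E(\epsilon)}\left[\g(\bm1)\D\bm1^\t+\lambda\Big(\frac{\Gamma\sigma}{1-\kappa\lambda^2}\Big)^2\right].
\end{equation}
\end{theorem}
\begin{IEEEproof}
If there is a nonzero fixed point for some $L$, then Lem.~\ref{lem:front} provides $\x\in\mathcal F(\epsilon)$. Lemmas~\ref{lem:energy} and~\ref{lem:fold}, together with~\eqref{eq:main}, give $U(\x;\epsilon)<\Delta E(\epsilon)$. This contradicts the definition of the gap.
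\end{IEEEproof}

\begin{remark}\label{rem:compare}
For the uniform window, \eqref{eq:main} reads $w>\g(\bm1)\D\bm1^\t/\Delta E(\epsilon)$. This contains the theorem of~\cite{YJNP12}. Indeed, the constant there satisfies $K_{\f,\g}\ge\|\D\|_\infty g'_m(1+2f'_mg'_m)$, and $f'_mg'_m\ge1$ unless $\mathcal F(\epsilon)$ is empty. Thus $\g(\bm1)\D\bm1^\t\le d\|\D\|_\infty g'_m\le dK_{\f,\g}/3$.

Also, the results of this section involve only one value of $\epsilon$. They hold for any non-decreasing $C^1$ maps of $\Xc$ that fix $\bm0$ and have primitives $F,G$ as in Def.~\ref{def:adm}.
\end{remark}

The degree does not appear in~\eqref{eq:main}, so it remains to find sparse block-circulant matrices with small $\lambda$. We use the following result of Jeronimo, Mittal, O'Donnell, Paredes, and Tulsiani. A $\mathbb Z_m$-lift replaces each vertex of a graph by $m$ copies and each edge by a cyclically shifted matching.

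\begin{lemma}[{\cite[Thm.~1.1]{JMOPT21}}]\label{lem:lift}
For $w\ge3$ and $\eta\in(0,1)$, there is a $c>0$ with the following property. For all large $n$ and all $m\le\exp(n^c)$, one can construct in deterministic polynomial time a $w$-regular $\mathbb Z_m$-lift of a graph on $\Theta(n)$ vertices, all but one of whose adjacency eigenvalues have modulus at most $2\sqrt{w-1}+\eta$.
\end{lemma}

\begin{theorem}\label{thm:degree}
Fix $w\ge3$ and $0<\kappa_0<\kappa_w$. For every $m\ge3$, there is a coupling of degree at most $w$, span $m$, and period $(\log m)^{O(1)}$, depending only on $(w,\kappa_0,m)$, with the following property. It decodes every vector admissible system at every $\epsilon$ for which $\kappa(\epsilon)\le\kappa_0$, $\Delta E(\epsilon)>0$, and
\[
m>\frac{\sigma^2}{\Delta E(\epsilon)}\left[1+\frac{4\Gamma^2}{(1-\kappa_0/\kappa_w)^2}\right].
\]
\end{theorem}
\begin{IEEEproof}
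Let $\lambda_0^2=(1/\kappa_0+1/\kappa_w)/2$, so that $w\lambda_0>2\sqrt{w-1}$. Apply Lem.~\ref{lem:lift} with $2\sqrt{w-1}+\eta\le w\lambda_0$ and $n=(\log m)^{O(1)}$. The adjacency matrix of the lift, divided by $w$, is symmetric, doubly stochastic, and block-circulant. Its first block row defines a coupling with $\lambda\le\lambda_0$. Then $1-\kappa\lambda^2\ge(1-\kappa_0/\kappa_w)/2$. Since $\lambda\le1$ and $\g(\bm1)\D\bm1^\t\le\sigma^2$, Theorem~\ref{thm:main} applies.
\end{IEEEproof}

For time-invariant couplings, the random generating sets of Alon and Roichman~\cite{AR94} give a logarithmic degree.

\begin{corollary}\label{cor:log}
For $\kappa_0\ge1$ and $m\ge2$, there is a time-invariant coupling of span $m$ and degree at most $\lceil8\kappa_0\ln(4m)\rceil$ that decodes every vector admissible system whenever $\kappa(\epsilon)\le\kappa_0$, $\Delta E(\epsilon)>0$, and $m>\sigma^2(1+4\Gamma^2)/\Delta E(\epsilon)$.
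\end{corollary}
\begin{IEEEproof}
Draw $w=\lceil8\kappa_0\ln(4m)\rceil$ independent uniform offsets $s_j\in\{0,\dots,m-1\}$ and give each the weight $1/w$. Then $\lambda$ is the largest modulus of $\frac1w\sum_j\exp(2\pi\mathrm i\,rs_j/m)$ over $0<r<m$. Hoeffding's inequality for the real and imaginary parts gives $\Pr\{\lambda^2>1/(2\kappa_0)\}\le4(m-1)e^{-w/(8\kappa_0)}<1$. Apply Theorem~\ref{thm:main} to an outcome with $\kappa_0\lambda^2\le1/2$.
\end{IEEEproof}

\section{Optimality of the Bound on the Gain}\label{sec:converse}

The Alon--Boppana bound~\cite{Nilli91} shows that Theorem~\ref{thm:main} cannot take equal-weight couplings beyond $\kappa_w$. We now prove the stronger statement that saturation itself can fail there. Decoding near the potential threshold releases little energy, so most nodes must move in small steps. In the limit, this gives a continuous monotone path of fixed points. We build a system that admits no such path. The use of local instability to exclude a continuous family of equilibria is in the spirit of converse KAM theory~\cite{MP85}.

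\subsection{Covering Graphs}

Fix $w\ge2$. We treat two classes of couplings together. Each comes with a $w$-regular bipartite graph $\T$ and a number $\varrho_0\le1$.
\begin{enumerate}[(A)]
\item All couplings of degree at most $w$. Here $\T$ is the infinite $w$-regular tree and $\varrho_0=2\sqrt{w-1}/w=\kappa_w^{-1/2}$.
\item Time-invariant couplings of degree at most $w$. Here the vertices of $\T$ are the points of $\mathbb Z^w$ with coordinate sum $0$ or $1$, adjacent when they differ by a unit vector, and $\varrho_0=1$.
\end{enumerate}
Let $\Bc_r$ be the ball of radius $r$ about a root $o$ of $\T$, with $o=\bm0$ in case (B).

A coupling defines a weighted bipartite graph with $M$ $\f$-nodes and $M$ $\g$-nodes at each position of $\mathbb Z$. At each position, the two sides have the same total degree. We can therefore add edges of weight zero within each position to obtain a $w$-regular multigraph. For each $\f$-node, there is a \emph{covering map} from $\T$ that sends $o$ to that node and is bijective on the edges at each vertex. In case (A), this is the universal cover. In case (B), with offsets $s_1,\dots,s_w$ and a node at position $i$, it sends $(n_1,\dots,n_w)$ to position $i+\sum_jn_js_j$.

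Pulling back the weights gives a \emph{weighting} of $\T$. By this we mean numbers $\alpha_{uv}=\alpha_{vu}\ge0$, supported on the edges, with $\sum_u\alpha_{vu}=1$ for every $v$. The next lemma follows from a standard symmetrization. Related bounds for weighted graphs appear in~\cite{PS23}.

\begin{lemma}\label{lem:perron}
For every weighting and every $0<\varrho<\varrho_0$, there are a finite set $S$, connected by edges of positive weight, and positive numbers $(\chi_v)_{v\in S}$ such that $\sum_{u\in S}\alpha_{vu}\chi_u\ge\varrho\chi_v$ for $v\in S$.
\end{lemma}
\begin{IEEEproof}
It suffices to show that the restriction of $(\alpha_{uv})$ to some $\Bc_r$ has largest eigenvalue at least $\varrho$. One then takes the Perron vector of an irreducible block that attains it.

In case (A), average this restriction over the automorphisms of the rooted tree $\Bc_r$. The largest eigenvalue is convex, so it does not increase. The averaged weights depend only on depth, and the unit sums force them all to equal $1/w$. For these weights, the largest eigenvalue tends to $2\sqrt{w-1}/w$, the spectral radius of simple random walk on the tree~\cite{Kesten59}.

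In case (B), the all-ones vector has Rayleigh quotient at least $|\Bc_{r-1}|/|\Bc_r|$. This ratio has upper limit one because $|\Bc_r|$ grows polynomially.
\end{IEEEproof}

\subsection{A Triangular System with No Continuous Path}

Fix $\kappa_0>\varrho_0^{-2}$. Choose $\theta\in(0,1)$, $\Lambda>0$, $\gamma\in(0,1/4)$, and $\mu\in(1,2)$ with
\[
\theta\Lambda\varrho_0>1,\qquad(\Lambda+\gamma)^2<\kappa_0,\qquad\theta\mu^2<1 .
\]
These inequalities imply $\mu<\Lambda$. We define functions $\phi_0,\phi_1,\dots$ of a sequence $\z=(z_0,z_1,\dots)$ with entries in $[0,1]$.

Let $\phi_0:[0,1]\to[0,3/4]$ be a smooth function of $z_0$ with $\phi_0(0)=0$, $\phi_0'(0)<1$, and $0<\phi_0'\le\mu$. We take it uniformly close to $\min\{\mu z_0,1/2\}$. For the latter function, the scalar system with both maps equal to it has potential $\mu(1-\mu^2)/128<0$ at $1/8$. So we may assume that the scalar system $(\phi_0,\phi_0)$ also has negative potential at $1/8$. Fix $x_{\min}>0$ such that $\phi_0(y)<y$ for $0<y\le x_{\min}$.

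A \emph{test of order $j$} is a smooth function $\psi(z_0,\dots,z_j;y)$ from $[0,1]^{j+2}$ to $[0,1/2]$ that is non-decreasing in each argument and satisfies $\partial_y\psi\le\Lambda$ and $\psi(\bm0;y)=0$. For each order, choose a countable set of tests that is dense in the uniform norm. List all chosen tests as $\psi_1,\psi_2,\dots$, inserting zero functions as needed, so that each occurs infinitely often and $\psi_k$ has order less than $k$. For $k\ge1$, put
\[
\phi_k(\z)\triangleq\psi_k(\z;z_k)+\frac{\gamma}{(k+1)^2}(z_0+\dots+z_k).
\]
The following properties are immediate.
\begin{enumerate}[(P1)]
\item The function $\phi_k$ depends only on $z_0,\dots,z_k$ and has strictly positive partial derivatives in these variables. Moreover, $\phi_k(\bm0)=0$, $\phi_k\le3/4$, and $\partial_k\phi_k\le\Lambda+\gamma$.
\item For $k\ge1$, one has $\phi_k(0,\dots,0,z_k)=\gamma z_k/(k+1)^2$.
\item For every test $\psi$ and every $\xi>0$, there is a $k$ such that $|\phi_k(\z)-\psi(\z;z_k)|\le\xi$ for all $\z$.
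\end{enumerate}

\begin{definition}
A \emph{sweep} consists of a weighting of $\T$, numbers $\epsilon_v\in[\theta,1]$, and continuous non-decreasing functions $z_{v,k}:[0,1]\to[0,1]$, for $v\in\T$ and $k\ge0$, such that no $z_{v,0}$ is constant and
\begin{equation}\label{eq:sweep}
z_{v,k}(s)=\sum_u\alpha_{vu}\,\epsilon_u\,\phi_k(\z_u(s))\qquad\text{for all }v,k,s.
\end{equation}
\end{definition}

\begin{remark}\label{rem:param}
Consider countably many continuous non-decreasing functions $z_i:[0,1]\to[0,1]$, not all constant, and positive numbers $\omega_i$ with sum one. We may use $\sum_i\omega_iz_i$, rescaled to $[0,1]$, as a new parameter. Each $z_i$ then becomes $1/\omega_i$-Lipschitz, and on every interval some $z_i$ is non-constant.
\end{remark}

\begin{lemma}\label{lem:nosweep}
There is no sweep.
\end{lemma}
\begin{IEEEproof}
Suppose that a sweep exists. Choose $\varrho<\varrho_0$ with $\theta\Lambda\varrho>1$, and take $S$ and $\chi$ from Lem.~\ref{lem:perron}, scaled so that $\chi_v<1/2$. Discard the edges of weight zero and keep only the component that contains $S$. Reparameterize as in Rem.~\ref{rem:param}. If $z_{u,k}(s)<z_{u,k}(s')$, then (P1) and~\eqref{eq:sweep} give the same strict inequality at every neighbor of $u$. Hence
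\begin{equation}\label{eq:strict}
\text{for all $s<s'$, there is a $k$ with $z_{v,k}(s)<z_{v,k}(s')$ for every $v$.}
\end{equation}

\emph{Step 1: separating the vertices.} Let $S^+$ consist of $S$ and its neighbors. At each time $s$, partition $S^+$ according to the value of the whole sequence $\z_v(s)$. Choose $s_0\in(0,1)$ that maximizes the number of classes. Vertices that differ at $s_0$ also differ at nearby times. By maximality, the partition is therefore constant on an open interval $I$ containing $s_0$. We index its classes by $\nu$ and write $[u]$ for the class of $u$.

Choose a linear form $c(\z)$, with finitely many nonzero coefficients, all positive, that takes distinct values on the classes at time $s_0$. Write $c_\nu(s)$ for its value on class $\nu$, and put $c_\nu^0=c_\nu(s_0)$. Choose $\tau>0$, and then $s_-<s_0<s_+$ in $I$, so that
\begin{equation}\label{eq:sep}
|c_\nu^0-c_{\nu'}^0|>2\tau\quad(\nu\ne\nu'),\qquad |c_\nu(s)-c_\nu^0|<\tau\quad(s_-\le s\le s_+).
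\end{equation}
Add to $c$ small positive multiples of the two coordinates that~\eqref{eq:strict} provides for $(s_-,s_0)$ and $(s_0,s_+)$. This preserves~\eqref{eq:sep} and ensures that
\[
\tau_0\triangleq\min_\nu\min\{c_\nu^0-c_\nu(s_-),\ c_\nu(s_+)-c_\nu^0\}\in(0,\tau).
\]

\emph{Step 2: choosing a test.} Call a class \emph{active} if it meets $S$. For an active class $\nu$, let $v_\nu$ maximize $\chi$ over its intersection with $S$, and put $\chi_\nu=\chi_{v_\nu}$. For the other classes, put $\chi_\nu=0$. Then, for active $\nu$,
\begin{equation}\label{eq:unstable}
\Lambda\sum_u\alpha_{v_\nu u}\epsilon_u\chi_{[u]}\ge\theta\Lambda\varrho\,\chi_\nu .
\end{equation}
Let $N$ be the number of active classes and let $\beta=1/(4N)$. Let $n_\nu$ count the active classes $\nu'$ with $c_{\nu'}^0<c_\nu^0$. Put $P_\nu=\beta(2n_\nu+1)$ if $\nu$ is active, and $P_\nu=2\beta n_\nu$ otherwise. For active $\nu$, put $y_\nu=\sum_u\alpha_{v_\nu u}\epsilon_uP_{[u]}\in[0,1/2]$.

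Let $\sat$ be a smooth odd function with $0\le\sat'\le1$, with $\sat(t)=t$ for $|t|\le1/2$, and with $\sat(t)=1$ for $t\ge2$. With $K=(2+\Lambda/\beta)/\tau_0$, define
\begin{equation}\label{eq:test}
\psi(\z;y)\triangleq\beta\sum_{\nu\text{ active}}\left[1+\sat\Big(\frac\Lambda\beta(y-y_\nu)+K\big(c(\z)-c_\nu^0\big)\Big)\right].
\end{equation}
For every $y\in[0,1]$, the $\nu$-th bracket equals $0$ if $c(\z)\le c_\nu^0-\tau_0$, and equals $2$ if $c(\z)\ge c_\nu^0+\tau_0$. By~\eqref{eq:sep}, at most one bracket depends on $y$ at any given $\z$, so $\partial_y\psi\le\Lambda$. Also, $c(\bm0)=0\le c_\nu(s_-)\le c_\nu^0-\tau_0$, so $\psi(\bm0;y)=0$. Thus $\psi$ is a test. Take $k$ from (P3), with $\xi$ so small that
\begin{equation}\label{eq:xi}
\Lambda\xi/\beta<(\theta\Lambda\varrho-1)\min_{\nu\text{ active}}\chi_\nu .
\end{equation}

\emph{Step 3: coordinate $k$ cannot be continuous.} For active $\nu$, let $\zeta_\nu(s)$ be the value of $\sat$ in the $\nu$-th term of~\eqref{eq:test} at $(\z;y)=(\z_{v_\nu}(s);z_{v_\nu,k}(s))$. This function is continuous, and $\zeta_\nu(s_\pm)=\pm1$. For inactive $\nu$, put $\zeta_\nu=0$.

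On $I$, the vertices of a class agree in all coordinates, including the coordinate $k$. Hence~\eqref{eq:sep} gives $\psi(\z_u(s);z_{u,k}(s))=P_{[u]}+\beta\zeta_{[u]}(s)$ for $u\in S^+$ and $s\in[s_-,s_+]$. Inserting this into~\eqref{eq:sweep} at $v_\nu$, we find that, for active $\nu$,
\begin{equation}\label{eq:zeta}
\zeta_\nu(s)=\sat\Big(\Lambda\sum_u\alpha_{v_\nu u}\epsilon_u\zeta_{[u]}(s)+K\big(c_\nu(s)-c_\nu^0\big)+r_\nu(s)\Big),
\qquad|r_\nu(s)|\le\frac{\Lambda\xi}\beta .
\end{equation}
Suppose that there is a first time $s\in(s_-,s_0]$ at which $\zeta_\nu(s)=-\chi_\nu$ for some active $\nu$. At that time, $\zeta_{\nu'}(s)\le-\chi_{\nu'}$ for every class $\nu'$, and $c_\nu(s)\le c_\nu^0$. By~\eqref{eq:unstable} and~\eqref{eq:xi}, the argument of $\sat$ in~\eqref{eq:zeta} is less than $-\chi_\nu$. Since $\chi_\nu<1/2$, this gives $\zeta_\nu(s)<-\chi_\nu$, a contradiction. Therefore $\zeta_\nu(s_0)<0$ for all active $\nu$. The same argument, run backward from $s_+$ with the signs reversed, gives $\zeta_\nu(s_0)>0$. So no sweep exists.
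\end{IEEEproof}

\subsection{Passage to Admissible Systems}

We use the coupled-system potential of~\cite{YJNP12} for the recursion~\eqref{eq:matrix},
\[
U_c(\X)\triangleq\Tr(\g(\X)\D\X^\t)-G(\X)-F(\A\g(\X);\epsilon),
\]
where $F$ and $G$ are summed over rows. The case $\A=1$ is the single system.

\begin{lemma}\label{lem:descent}
Suppose that all eigenvalues of the Hessians of $F(\cdot;\epsilon)$ and $G$ are at least $b>0$. Let $\Y=\A\g(\X)$, $\X^+=\A^\t\f(\Y;\epsilon)$, and $\Y^+=\A\g(\X^+)$. Then
\[
U_c(\X)-U_c(\X^+)\ge\tfrac b2\big(\|\X-\X^+\|_F^2+\|\Y-\Y^+\|_F^2\big).
\]
\end{lemma}
\begin{IEEEproof}
We have $\Tr(\f(\Y;\epsilon)\D(\Y^+-\Y)^\t)=\Tr(\X^+\D(\g(\X^+)-\g(\X))^\t)$. Consequently, $U_c(\X)-U_c(\X^+)$ equals
\[
\big[G(\X^+)-G(\X)-\Tr(\g(\X)\D(\X^+-\X)^\t)\big]
+\big[F(\Y^+;\epsilon)-F(\Y;\epsilon)-\Tr(\f(\Y;\epsilon)\D(\Y^+-\Y)^\t)\big].
\]
Apply Taylor's theorem to each bracket.
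\end{IEEEproof}

\begin{lemma}\label{lem:trunc}
For each $n\ge1$, there is a smooth vector admissible system of the form $\f=\epsilon\h$, $\g=\h$, with coordinates $0,\dots,n$, such that
\begin{enumerate}[i)]
\item $|h_k-\phi_k|\le1/n$ for $k\le n$,
\item $G$ has a positive definite Hessian on $\Xc$, and $\kappa(\epsilon)\le\kappa_0$ for all $\epsilon$,
\item $\theta\le\epsilon^*<1$, and $\Delta E(\epsilon)>0$ for all $\epsilon<\epsilon^*$,
\item some $\x^*\in\mathcal F(\epsilon^*)$ has $U(\x^*;\epsilon^*)=0$ and $x_0^*\ge x_{\min}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For small $\eta>0$, put $\D=\mathrm{diag}(1,\eta,\dots,\eta^n)$ and
\[
G(\z)=\sum_{k=0}^n\eta^k\int_0^{z_k}\phi_k(z_0,\dots,z_{k-1},y)\,\mathrm dy,\qquad F=\epsilon G,\qquad\h=G'\D^{-1}.
\]
Then $\h(\bm0)=\bm0$, and $\h\to\bm\phi=(\phi_0,\dots,\phi_n)$ in $C^1$ as $\eta\to0$. For $j\le k$, we have $\partial_j\partial_kG=\eta^k(\partial_j\phi_k+O(\eta))$, which is positive for small $\eta$ by (P1). So all partial derivatives of $\h$ are positive, $\h$ maps $\Xc$ into $\Xc$, the system is admissible, and i) holds.

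The matrix $\D^{-1/2}G''\D^{-1/2}$ is similar to $\h'$ and converges uniformly to $\mathrm{diag}(\partial_k\phi_k)$. With (P1) and Rem.~\ref{rem:gain}, this gives ii).

We claim that, for small $\eta$,
\begin{equation}\label{eq:away}
\x\in\mathcal F(\epsilon)\quad\Longrightarrow\quad x_0\ge x_{\min}\ \text{ and }\ \epsilon\ge\theta .
\end{equation}
Otherwise, take a limit $(\bar\x,\bar\epsilon)$ of counterexamples as $\eta\to0$. It satisfies $\bar\x=\bar\epsilon\bm\phi(\bm\phi(\bar\x))$, and either $\bar x_0\le x_{\min}$ or $\bar\epsilon\le\theta$. The choice of $x_{\min}$, or the inequality $\theta\mu^2<1$, forces $\bar x_0=0$. Induction with (P2) then gives $\bar\x=\bm0$. Now divide the fixed-point equations by the Euclidean norm of $\x$ and pass to a further limit. This shows that $\bar\epsilon\bm\phi'(\bm0)^2$ has eigenvalue one. But $\bm\phi'(\bm0)$ is triangular with diagonal entries in $(0,1)$, which proves~\eqref{eq:away}.

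Let $U_{\min}(\epsilon)=\min_{\x}U(\x;\epsilon)$. This function is continuous and non-increasing. For $\epsilon>0$, Lem.~\ref{lem:descent} shows that every minimizer is a fixed point, so $U_{\min}=\min\{0,\Delta E\}$. By~\eqref{eq:away}, it vanishes for $\epsilon<\theta$. As $\eta\to0$, $U(\x;1)$ tends to the potential of $(\phi_0,\phi_0)$ at $x_0$, so $U_{\min}(1)<0$ for small $\eta$. Hence $\epsilon^*$ is the largest zero of $U_{\min}$ and lies in $[\theta,1)$.

For $\epsilon>\epsilon^*$, the minimizers are nonzero fixed points. A limit of them as $\epsilon\downarrow\epsilon^*$ gives iv). Finally, for $\epsilon<\epsilon^*$ and $\x\in\mathcal F(\epsilon)$,
\[
U(\x;\epsilon)=U(\x;\epsilon^*)+(\epsilon^*-\epsilon)G(\h(\x))\ge(\epsilon^*-\epsilon)\,G(\h(x_{\min},0,\dots,0))>0,
\]
which completes iii).
\end{IEEEproof}

\begin{theorem}\label{thm:converse}
Let $w\ge2$ and $\kappa_0>\kappa_w$. There are a smooth vector admissible system, of some finite dimension, and an $\epsilon_1<\epsilon^*$ such that
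\begin{enumerate}[i)]
\item $\kappa(\epsilon)\le\kappa_0$ for all $\epsilon$, and $\Delta E(\epsilon)>0$ for all $\epsilon<\epsilon^*$,
\item no coupling of degree at most $w$ decodes at any $\epsilon\ge\epsilon_1$.
\end{enumerate}
If ii) is restricted to time-invariant couplings, then the same holds for every $\kappa_0>1$.
\end{theorem}
\begin{IEEEproof}
The two statements are the cases (A) and (B). By monotonicity, a coupling that decodes at one parameter decodes at all smaller ones. Suppose that none of the systems in Lem.~\ref{lem:trunc} has property ii). Then, for each $n$ and each $\epsilon<\epsilon^*$, some coupling in the class decodes the $n$-th system at $\epsilon$. We construct a sweep.

Fix $n$, a parameter $\epsilon\in[\theta/2,\epsilon^*)$, and such a coupling. Start~\eqref{eq:matrix} with all rows equal to $\x^*$. Since $\epsilon<\epsilon^*$, the iterates decrease. Their limit is a fixed point and is therefore zero. The final potential is zero, and the initial potential is
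\[
U_c(\X^{(0)})=M(2L+1)(\epsilon^*-\epsilon)G(\h(\x^*))+M(m-1)\big[\h(\x^*)\D\x^{*\t}-G(\x^*)\big].
\]
For a node $v$ of the chain, let $\z_v^{(\ell)}$ be its input. This is a row of $\Y^{(\ell)}$ for an $\f$-node and a row of $\X^{(\ell)}$ for a $\g$-node. Put $e(v)=\sum_\ell\|\z_v^{(\ell)}-\z_v^{(\ell+1)}\|_F^2$. Summing Lem.~\ref{lem:descent} over $\ell$ gives
\[
\sum_ve(v)\le C_nM\big((2L+1)(\epsilon^*-\epsilon)+m\big),
\]
where $C_n$ does not depend on $\epsilon$, on $L$, or on the coupling.

Consider the $M(2(L-nm)+1)$ $\f$-nodes at positions $|i|\le L-nm$. Their balls of radius $n$ lie in the chain, and each node belongs to at most $w^{n+1}$ of these balls. So the sum of $e$ over one of the balls is at most
\[
w^{n+1}C_n\,\frac{(2L+1)(\epsilon^*-\epsilon)+m}{2(L-nm)+1}.
\]
We make this at most $n^{-2}$ by choosing first $\epsilon>\epsilon^*-1/n$ close enough to $\epsilon^*$, then the coupling, and then $L$. In that ball, no input coordinate changes by more than $1/n$ in any iteration.

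Pull back the weights and inputs by a covering map that sends $o$ to the center of the ball. Put $\epsilon_u=\epsilon$ above $\f$-nodes and $\epsilon_u=1$ above $\g$-nodes. For $v\in\Bc_{n-1}$, the sum $\sum_u\alpha_{vu}\epsilon_u\h(\z_u^{(\ell)})$ equals $\z_v^{(\ell)}$ or $\z_v^{(\ell+1)}$, according to the side of $v$. Interpolate the inputs linearly in $\ell$, and map $[0,\infty]$ homeomorphically onto $[0,1]$ in decreasing order. This gives continuous non-decreasing functions $z_{v,k}$ for $v\in\Bc_n$ and $k\le n$. Set all other $z_{v,k}$ to zero.

Now let $n\to\infty$. For each fixed $(v,k)$, equation~\eqref{eq:sweep} holds with an error $O(1/n)$ uniformly in $s$. This follows from the bound on the steps, Lem.~\ref{lem:trunc}~i), and the Lipschitz continuity of the fixed function $\phi_k$. Reparameterize as in Rem.~\ref{rem:param}, with numbers $\omega_{v,k}$ independent of $n$. By the Arzel\`a--Ascoli theorem and a diagonal argument, there is a subsequence along which every $z_{v,k}$ converges uniformly, every $\alpha_{uv}$ converges, and $\epsilon$ converges to a point of $[\theta,1]$.

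The limit satisfies~\eqref{eq:sweep}. It has $z_{v,0}(0)=0$ and $z_{v,0}(1)\ge\phi_0(x_{\min})>0$ for every $v$. It is therefore a sweep, contrary to Lem.~\ref{lem:nosweep}.
\end{IEEEproof}

\begin{remark}
Lemma~\ref{lem:lift} supplies couplings of degree at most $w$ and arbitrarily large span with $\lambda^2\le1/\kappa_w+o(1)$. Theorem~\ref{thm:converse} therefore shows that the condition $\kappa\lambda^2<1$ in Theorem~\ref{thm:main} cannot be relaxed to $\kappa\lambda^2<c$ for any $c>1$, however large a span is required.
\end{remark}

\section{Applications}

We return to the three families considered in~\cite{YJNP12}, where their primitives $F$ and $G$ are given. By Rem.~\ref{rem:compare}, only the gain remains to be estimated. Assume that all bit degrees lie between $2$ and $d_v$, and that all check degrees lie between $2$ and $d_c$. Note that $\kappa_w>w/4$.

\subsection{Slepian--Wolf and Multiple-Access Problems with Erasures}

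Both problems use two LDPC ensembles, with edge degree distributions $(\lambda_j,\rho_j)$ and bit degree distributions $L_j$. Their DE maps have the form
\[
f_j(\x;\epsilon)=\psi_j\big(L_{3-j}(x_{3-j});\epsilon\big)\lambda_j(x_j),\qquad g_j(\x)=1-\rho_j(1-x_j),\qquad j=1,2,
\]
where now $\psi_j(\cdot;\epsilon)$ denotes an affine non-decreasing map of $[0,1]$ into itself. The row sums of $\f'$ are at most $2d_v-1$, and those of $\g'$ are at most $d_c-1$. Remark~\ref{rem:gain} and Theorem~\ref{thm:degree} give the following.

\begin{corollary}
There is one sequence of couplings of degree at most $4(2d_v-1)(d_c-1)$ with the following property. For either problem, and for all channel and correlation parameters with $\Delta E>0$, all but finitely many couplings in the sequence decode.
\end{corollary}

\subsection{Protograph Codes on the BEC}

For a protograph ensemble whose erasure probabilities are at most $\epsilon$, each $f_k$ is a monomial of degree at most $d_v-1$ with coefficient at most $\epsilon$. Each $1-g_k$ is a monomial of degree at most $d_c-1$ in the variables $1-x_j$. Hence $\kappa\le\epsilon(d_v-1)(d_c-1)$.

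\begin{corollary}
If $w\ge3$, $\epsilon(d_v-1)(d_c-1)<\kappa_w$, and $\Delta E(\epsilon)>0$, then some coupling of degree at most $w$ decodes the protograph recursion at $\epsilon$.
\end{corollary}

For example, the $(3,6)$-regular ensemble has $\epsilon^*\approx0.48815$ and a positive gap below $\epsilon^*$~\cite{YJNP14,Kasai26}. In that range, its gain is $10\epsilon<5<\kappa_{19}=361/72$. Nineteen neighbors therefore suffice for every $\epsilon<\epsilon^*$, whereas the number required by~\eqref{eq:old} diverges as $\epsilon\uparrow\epsilon^*$.

\section{Conclusions}

The threshold-saturation theorem of~\cite{YJNP12} extends to all periodic doubly stochastic couplings with $\kappa\lambda^2<1$ and sufficiently large span. As a result, a fixed degree $w\ge3$ handles every positive energy gap when the gain is below $w^2/(4(w-1))$, and no larger bound on the gain has this property. For time-invariant couplings, a degree logarithmic in $1/\Delta E$ suffices, while no fixed degree suffices for all systems of a given gain above one.

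The converse is a worst-case statement, and its proof gives no bound on the dimension of the counterexample. We have not decided whether a scalar counterexample exists for every $\kappa_0>\kappa_w$, nor what happens at $\kappa=\kappa_w$.

\begin{thebibliography}{99}

\bibitem{FZ99}
A.~J. Felstr\"om and K.~S. Zigangirov, ``Time-varying periodic convolutional codes with low-density parity-check matrix,'' \emph{IEEE Trans. Inform. Theory}, vol.~45, no.~6, pp.~2181--2191, 1999.

\bibitem{KRU11}
S.~Kudekar, T.~J. Richardson, and R.~L. Urbanke, ``Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, no.~2, pp.~803--834, 2011.

\bibitem{YJNP12}
A.~Yedla, Y.-Y. Jian, P.~S. Nguyen, and H.~D. Pfister, ``A simple proof of threshold saturation for coupled vector recursions,'' in \emph{Proc. IEEE Inform. Theory Workshop}, 2012.

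\bibitem{KYMP14}
S.~Kumar, A.~J. Young, N.~Macris, and H.~D. Pfister, ``Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~60, no.~12, 2014.

\bibitem{LH26}
J.~Lyu and G.~He, ``SC-LDPC codes over $\mathbb F_q$: Minimum distance, decoding analysis and threshold saturation,'' arXiv:2512.24232.

\bibitem{YJNP14}
A.~Yedla, Y.-Y. Jian, P.~S. Nguyen, and H.~D. Pfister, ``A simple proof of Maxwell saturation for coupled scalar recursions,'' \emph{IEEE Trans. Inform. Theory}, vol.~60, no.~11, 2014. arXiv:1309.7910.

\bibitem{KRU15}
S.~Kudekar, T.~J. Richardson, and R.~L. Urbanke, ``Wave-like solutions of general one-dimensional spatially coupled systems,'' \emph{IEEE Trans. Inform. Theory}, vol.~61, no.~8, 2015. arXiv:1208.5273.

\bibitem{Kasai26}
K.~Kasai, ``Threshold saturation from a bounded region in multidimensional spatially coupled codes over the BEC,'' arXiv:2609.24568, 2026.

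\bibitem{SAJ17}
L.~Schmalen, V.~Aref, and F.~Jardel, ``Non-uniformly coupled LDPC codes: Better thresholds, smaller rate-loss, and less complexity,'' arXiv:1701.07629, 2017.

\bibitem{YHCD21}
S.~Yang, A.~Hareedy, R.~Calderbank, and L.~Dolecek, ``Breaking the computational bottleneck: Design of near-optimal high-memory spatially-coupled codes,'' arXiv:2109.08978, 2021.

\bibitem{Tanner04}
R.~M. Tanner, D.~Sridhara, A.~Sridharan, T.~E. Fuja, and D.~J. Costello, ``LDPC block and convolutional codes based on circulant matrices,'' \emph{IEEE Trans. Inform. Theory}, vol.~50, no.~12, pp.~2966--2984, 2004.

\bibitem{JMOPT21}
F.~G. Jeronimo, T.~Mittal, R.~O'Donnell, P.~Paredes, and M.~Tulsiani, ``Explicit abelian lifts and quantum LDPC codes,'' in \emph{Proc. Innovations in Theoretical Computer Science}, 2022. Theorem numbering as in arXiv:2112.01647.

\bibitem{AR94}
N.~Alon and Y.~Roichman, ``Random Cayley graphs and expanders,'' \emph{Random Structures Algorithms}, vol.~5, no.~2, pp.~271--284, 1994.

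\bibitem{Nilli91}
A.~Nilli, ``On the second eigenvalue of a graph,'' \emph{Discrete Math.}, vol.~91, no.~2, pp.~207--210, 1991.

\bibitem{MP85}
R.~S. MacKay and I.~C. Percival, ``Converse KAM: Theory and practice,'' \emph{Comm. Math. Phys.}, vol.~98, pp.~469--512, 1985.

\bibitem{PS23}
A.~Polyanskii and R.~Sadykov, ``Alon--Boppana-type bounds for weighted graphs,'' arXiv:2305.07560, 2023.

\bibitem{Kesten59}
H.~Kesten, ``Symmetric random walks on groups,'' \emph{Trans. Amer. Math. Soc.}, vol.~92, pp.~336--354, 1959.

\end{thebibliography}

\end{document}
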